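\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\nd}{n_{\mathrm{dist}}}
\newcommand{\nid}{n_{\mathrm{id}}}

\title{Distributed $M$-ary Hypothesis Testing:\\ Optimal Rates without Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many users are needed to identify one of $M$ known distributions, when each user holds one sample, sends one of $D$ symbols, and receives no feedback. If users may apply distinct quantizers, we show that $\Theta(M\log M\log(1/\rho)/\rho^2)$ one-bit messages are necessary and sufficient at Hellinger separation $\rho$, while the best previous bound is quadratic in $M$. This follows from a result for arbitrary information constraints: $3M$ fixed channels together separate every pair of hypotheses as well as the best channel for that pair. If all users must apply the same quantizer, we show that the sample complexity at total variation separation $\alpha$ is $\tilde\Theta(M^4/\alpha^2)$ for $D=2$, and $\tilde\Theta(M^{(D+1)/(D-1)}/\alpha^2)$ for every fixed $D\ge3$. The best previous exponent for general domains is $6+\frac{4}{D-1}$.
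\end{abstract}

\section{Introduction}\label{sec:intro}

In $M$-ary hypothesis testing, a learner observes samples from one of $M$ known distributions and has to name that distribution. If the hypotheses are at Hellinger distance at least $\rho$ from each other, $O(\log M/\rho^2)$ samples suffice. In sensor networks and federated systems, however, the samples stay with the users, and the learner only receives a short message from each of them. The rule that produces the message is often installed in advance and cannot react to what other users have reported.

For two hypotheses the cost of this restriction is understood: one bit per user loses a factor of order $\log(1/\rho)$ in the worst case~\cite{pjl}. For many hypotheses it is not. A quantizer that separates one pair may be useless for another, and there are $\binom M2$ pairs to serve. Pensia, Jog and Loh~\cite{pjl} showed that the sample complexity becomes polynomial in $M$, but for protocols without interaction their upper and lower bounds leave the degree of the polynomial open. In this paper we determine this degree.

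We study three setups. In the {\bf general constraint model}, each user applies a channel from an arbitrary family, which may describe communication, privacy or sensing limitations. In the {\bf distinct quantizer model}, the family consists of all channels with $D$ outputs. In the {\bf identical quantizer model}, all users must apply one and the same channel with $D$ outputs, as happens when devices are interchangeable or messages carry no sender identity.

We prove the following results.\\
$\bullet$ For the {\bf general constraint model}, we give a non-interactive protocol with $O(M\log M/\gamma)$ users, where $\gamma$ is a squared Hellinger distance that each pair can retain under the channel best suited to it. It uses at most $3M$ different channels. The factor $M\log M$ cannot be improved.\\
$\bullet$ For the {\bf distinct quantizer model}, we show that the sample complexity is $\Theta\big(\frac{M\log M\log(1/\rho)}{D\rho^2}\big)$ whenever $D=O(\log(1/\rho))$. For larger $D$, our bounds match within a factor $O(\log\log(1/\rho))$.\\
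$\bullet$ For the {\bf identical quantizer model}, we find the exponent of $M$ for every fixed $D$. It equals $4$ for $D=2$ and $\frac{D+1}{D-1}$ for $D\ge3$. Thus a third symbol brings the cost down from $M^4$ to $M^2$, and $O(\log M)$ symbols make it nearly linear.

Table~\ref{tab} compares these bounds with the earlier ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Model & Upper bound & Lower bound\\
\hline\hline
Distinct~\cite{pjl} & $O\big(M^2\log M\log(1/\rho)/\rho^2\big)$ & $\Omega(M/\rho^2)$\\
Identical, $D=2$~\cite{pjl} & $\tilde O(M^{10}/\alpha^2)$ & $\Omega(M^2)$\\
Identical, $D\ge3$~\cite{pjl} & $\tilde O\big(M^{6+4/(D-1)}/\alpha^2\big)$ & $\Omega(M/\alpha^2)$\\
\hline\hline
Distinct (Theorem~\ref{thm:2}) & $O\big(M\log M\log(1/\rho)/\rho^2\big)$ & $\Omega\big(M\log M\log(1/\rho)/\rho^2\big)$\\
Identical, $D=2$ (Theorem~\ref{thm:3}) & $O(M^4/\alpha^2)$ & $\tilde\Omega(M^4/\alpha^2)$\\
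Identical, $D\ge3$ (Theorem~\ref{thm:3}) & $\tilde O\big(M^{1+2/(D-1)}/\alpha^2\big)$ & $\Omega\big(M^{1+2/(D-1)}/\alpha^2\big)$\\
\hline
\end{tabular}
\caption{Earlier bounds (top) and new bounds (bottom) for non-interactive protocols, with $D$ fixed and no restriction on the domain size. Here $\rho$ and $\alpha$ are the Hellinger and total variation separations. A tilde hides powers of $\log M$.}\label{tab}
\end{table}

{\bf Our Work vs.\ Related Work.}
The problem belongs to decentralized detection. Tsitsiklis~\cite{tsitsiklis} showed that $\binom M2$ different quantizers suffice for the optimal error exponent. That result fixes the hypotheses and lets the number of users grow, so it does not give the sample complexity. The sample complexity for $M=2$ is studied in~\cite{pjl,kpj}, and a related logarithmic loss for mutual information appears in~\cite{bhatt}.

The closest work is the $M$-ary part of~\cite{pjl}. With distinct quantizers, it assigns a separate group of users to each pair of hypotheses, and it saves a factor $M$ only by using interaction. With identical quantizers, it uses random projections. Its linear lower bound builds on~\cite{braverman} and holds even with interaction.

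Under local differential privacy, Gopi et al.~\cite{gopi} give a non-interactive test that is nearly linear in $M$ but scales as $\alpha^{-4}$. Kamath et al.~\cite{kprw} obtain $\tilde O(M^{3/2}/\alpha^2)$ for the harder problem in which the true distribution need not be a hypothesis, which we do not address. Both bounds are stated in total variation, which can be quadratically smaller than the Hellinger distance. The recent paper~\cite{mary} studies optimal private channels for a single report and does not consider sample complexity. Our proofs use tools from optimal experimental design, plank theorems and the theory of Coulomb gases, which we credit where they appear.

{\bf Paper organization.} Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:general}, \ref{sec:distinct} and~\ref{sec:identical} treat general constraints, distinct quantizers and identical quantizers. The appendices contain the complete proofs.

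\section{Notation and Problem Formulation}\label{sec:form}

{\bf Hypotheses and channels.} We are given distributions $p_1,\dots,p_M$, $M\ge2$, on a finite set $\X$. None of our bounds depends on $|\X|$. Each of $n$ users holds an independent sample from the same unknown $p_i$. A channel $W$ maps a sample $x$ to a message $z$ from a finite set with probability $W(z|x)$, and $Wp$ is the law of the message when $x\sim p$. A $D$-ary quantizer is a channel with $D$ outputs; it may be randomized.

We write $\langle f,v\rangle=\sum_xf(x)v(x)$, where $f$ may be vector valued, and $|\cdot|$ for the Euclidean norm. Logarithms are natural unless a base is shown. Constants hidden by $O,\Omega,\Theta$ in the theorems are absolute.

{\bf Distances.} We use $\dtv(p,q)=\frac12\|p-q\|_1$ and
\[
h^2(p,q)=\frac12\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2=1-\sum_x\sqrt{p(x)q(x)}.
\]

\begin{definition}
A non-interactive protocol consists of channels $W_1,\dots,W_n$, fixed in advance, and a decoder. User $t$ applies $W_t$ to her sample, and the decoder maps the $n$ messages to an index. The protocol \emph{succeeds} if, for every $i$, it outputs $i$ with probability at least $2/3$ under $p_i$.
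\end{definition}

We rely on two standard facts. First, under $p_i$ the maximum likelihood decoder errs with probability at most
\begin{equation}\label{eq:ml}
\sum_{j\ne i}\prod_{t=1}^n\big(1-h^2(W_tp_i,W_tp_j)\big).
\end{equation}
Second, since $\dtv\le\sqrt2\,h$ and $h^2$ is subadditive over products, a successful protocol in which every user applies $W$ satisfies
\begin{equation}\label{eq:two}
n\,h^2(Wp_i,Wp_j)\ge1/18\qquad\text{for all }i\ne j.
\end{equation}

{\bf System Model.} The three models differ in the channels they allow.\\
{\bf 1) General constraint model:} Each $W_t$ belongs to a given family $\W$.\\
{\bf 2) Distinct quantizer model:} Each $W_t$ is a $D$-ary quantizer. We denote by $\nd(M,D,\rho)$ the least $n$ such that every collection of $M$ hypotheses with $h(p_i,p_j)\ge\rho$ for all $i\ne j$ has a successful protocol with $n$ users.\\
{\bf 3) Identical quantizer model:} $W_1=\dots=W_n$ is a single $D$-ary quantizer. We define $\nid(M,D,\alpha)$ in the same way, under the condition $\dtv(p_i,p_j)\ge\alpha$.

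\section{Hypothesis Testing with General Constraints}\label{sec:general}

In this section $\W$ is arbitrary. We measure the difficulty of the hardest pair by
\[
\gamma=\min_{i\ne j}\ \sup_{W\in\W}h^2(Wp_i,Wp_j),
\]
and assume $\gamma>0$, since otherwise no protocol succeeds.

{\bf Main Idea.} Serving each pair with its own channel requires $\binom M2$ groups of users. We avoid this through the following observation. {\bf The $\binom M2$ Hellinger distances produced by a channel are values of one quadratic form in $M$ variables, and any family of such forms is dominated by the sum of $O(M)$ of its members.} There are two steps.\\
{\bf 1.} We {\bf represent each channel by a Gram matrix}. Let $A_W$ be the $M\times M$ Gram matrix of the unit vectors $\sqrt{Wp_1},\dots,\sqrt{Wp_M}$. It is positive semidefinite, and with $\mathbf e_i$ the standard basis vectors,
\begin{equation}\label{eq:gram}
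(\mathbf e_i-\mathbf e_j)^\top A_W(\mathbf e_i-\mathbf e_j)=2h^2(Wp_i,Wp_j).
\end{equation}
{\bf 2.} We {\bf select a core set} of these matrices.

\begin{lemma}[Core set]\label{lem:core}
Every nonempty bounded family $\mathcal A$ of positive semidefinite $M\times M$ matrices has members $A_1,\dots,A_{3M}$, not necessarily different, such that $A\preceq\sum_{a=1}^{3M}A_a$ for all $A\in\mathcal A$.
\end{lemma}

This is a form of the Kiefer--Wolfowitz theorem~\cite{kw}, whose rank-one case gives the core sets used in linear bandits~\cite{ls}. We prove it in Appendix~\ref{app:1} with the exchange argument of~\cite{madan,bmv}. By~\eqref{eq:gram}, applying the lemma to $\{A_W:W\in\W\}$ yields channels $V_1,\dots,V_{3M}\in\W$ with
\begin{equation}\label{eq:dom}
\sum_{a=1}^{3M}h^2(V_ap_i,V_ap_j)\ \ge\ h^2(Wp_i,Wp_j)\qquad\text{for all }W\in\W\text{ and all }i,j.
\end{equation}
We call them a core set of $\W$ for $p_1,\dots,p_M$.

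{\bf Algorithm Pseudo-Code.} Algorithm~\ref{alg:1} divides the users evenly among the channels of a core set.

\begin{algorithm}[h]
\caption{Non-interactive test: general constraint model}\label{alg:1}
\begin{algorithmic}[1]
\State Input: hypotheses $p_1,\dots,p_M$, family $\W$, error probability $\beta$.
\State Find $V_1,\dots,V_{3M}\in\W$ satisfying~\eqref{eq:dom}.
\State Assign each $V_a$ to $\lceil\log(M/\beta)/\gamma\rceil$ users and collect their messages.
\State Return a hypothesis of maximum likelihood.
\end{algorithmic}
\end{algorithm}

{\bf Algorithm Performance.}

\begin{theorem}\label{thm:1}
For every family $\W$ and every $\beta\in(0,1)$, Algorithm~\ref{alg:1} uses $3M\lceil\log(M/\beta)/\gamma\rceil$ users and errs with probability at most $\beta$ under each hypothesis.
\end{theorem}

{\bf Proof Outline.} By~\eqref{eq:dom}, one pass over the core set contributes a total squared Hellinger distance of at least $\gamma$ to every pair. We substitute this in~\eqref{eq:ml}. See Appendix~\ref{app:1}.\hfill$\square$

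\begin{remark}
Suppose each user's channel may be chosen from $\W$ after seeing the earlier messages. For the hardest pair, induction on $n$ shows that the two laws of the transcript satisfy $1-h^2\ge(1-\gamma)^n$. Success therefore requires $n\ge1/(18\gamma)$. Hence, for every instance and every constraint, such interaction saves at most a factor $O(M\log M)$.
\end{remark}

\begin{remark}
Let $\W$ be the family of $\epsilon$-locally private channels with $\epsilon\le1$, and let $\dtv(p_i,p_j)\ge\alpha$. Randomized response on the set $\{p_i>p_j\}$ gives $\gamma=\Omega(\alpha^2\epsilon^2)$. Theorem~\ref{thm:1} then gives $O(M\log M/(\alpha^2\epsilon^2))$ users. This improves the bound $O(M\log^3M/(\alpha^4\epsilon^2))$ of~\cite{gopi} and matches the non-interactive lower bound of~\cite{ullman,gopi}.
\end{remark}

\section{Hypothesis Testing with Distinct Quantizers}\label{sec:distinct}

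We now let each user send one of $D$ symbols. Throughout this section $0<\rho\le1/4$ and $L=\lceil\log_2(2/\rho)\rceil$, so that $L\ge3$.

{\bf Main Idea.} For a single pair, we use the reverse data processing inequality of~\cite{pjl}. Appendix~\ref{app:2} includes a short proof of the form we need.

\begin{lemma}[Quantizing one pair~\cite{pjl}]\label{lem:pair}
If $h(p,q)\ge\rho$ and $2\le D_0\le L$, there is a map $Q:\X\to[D_0]$ with $h^2(Qp,Qq)\ge D_0\rho^2/(32L)$.
\end{lemma}

For $D\le L$, this lemma and Theorem~\ref{thm:1} already give the optimal bound. For larger $D$, a user has room to report the outputs of several quantizers. These outputs come from the same sample and may repeat each other, so their contributions do not add up. To ensure progress, {\bf we draw each new quantizer from a core set for the hypotheses conditioned on the previous outputs for that sample}. All of this happens inside one user's device, and the protocol remains non-interactive.

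{\bf Algorithm Pseudo-Code.} Algorithm~\ref{alg:2} builds a partition of $\X$ into at most $D_0^b\le D$ cells for each user. We write $p_i^S$ for $p_i$ conditioned on $S$, chosen arbitrarily if $p_i(S)=0$. The random choices are made once, at design time, and the analysis shows that a good outcome can be fixed.

\begin{algorithm}[h]
\caption{Non-interactive test: distinct quantizer model}\label{alg:2}
\begin{algorithmic}[1]
\State Input: hypotheses $p_1,\dots,p_M$, alphabet size $D$, separation $\rho$, number of users $n$.
\State $D_0\gets\min\{D,L\}$, \ $b\gets\lfloor\log D/\log D_0\rfloor$.
\For{each user, independently}
\State $\Pi_0\gets\{\X\}$.
\For{$k=1,\dots,b$}
\State For each $S\in\Pi_{k-1}$, find a core set of the maps $\X\to[D_0]$ for $p_1^S,\dots,p_M^S$.
\State Split each $S$ by a uniformly random member of its core set, to obtain $\Pi_k$.
\EndFor
\State The user reports the cell of $\Pi_b$ that contains her sample.
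\EndFor
\State Return a hypothesis of maximum likelihood.
\end{algorithmic}
\end{algorithm}

{\bf Algorithm Performance.}

\begin{theorem}\label{thm:2}
If $2\le D\le L$, then
\[
\nd(M,D,\rho)=\Theta\Big(\frac{LM\log M}{D\rho^2}\Big).
\]
If $D>L$, then
\[
\Omega\Big(\frac{\log M}{\rho^2}\Big(1+\frac{LM}{D}+\frac{M}{\log D}\Big)\Big)\ \le\ \nd(M,D,\rho)\ \le\ O\Big(\frac{\log M}{\rho^2}\Big(1+\frac{M\log L}{\log D}\Big)\Big).
\]
Algorithm~\ref{alg:2} attains the upper bounds.
\end{theorem}

{\bf Proof Outline.} For every pair, each refinement closes in expectation a $\frac1{3M}$ fraction of the gap between the current squared distance and the one in Lemma~\ref{lem:pair}. For the lower bound, hypothesis $i$ biases the $i$th of $M$ random signs. The size of the bias depends on a scale that is shared by all the signs and takes $\Theta(L)$ values. We show that a symbol carries about one scale's worth of information in total over the $M$ signs, and apply Fano's inequality. See Appendix~\ref{app:2}.\hfill$\square$

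\begin{remark}
For $D=2$, Lemma~\ref{lem:pair} gives $\gamma=\Omega(\rho^2/L)$. The lower bound in Theorem~\ref{thm:2} thus shows that the factor $M\log M$ in Theorem~\ref{thm:1} is necessary.
\end{remark}

\section{Hypothesis Testing with Identical Quantizers}\label{sec:identical}

In this section a single quantizer has to separate all the pairs at once. Let $m=\binom M2$, and for each pair $e=\{i,j\}$ with $i<j$ let $v_e=(p_i-p_j)/\|p_i-p_j\|_1$.

{\bf Main Idea.} With $r+1$ symbols, a user can send an unbiased estimate of any function $F$ from $\X$ to the unit ball of $\R^r$. Our task is therefore to make all the vectors $\langle F,v_e\rangle$ long. A random combination of the members of a core set makes a typical one of length about $M^{-1/2}$. However, the shortest of the $m$ vectors can be smaller by a factor of about $M^{-2/r}$, and we can only afford $M^{-1/r}$.

To do better, {\bf we place an electric charge at each point $\langle F,v_e\rangle$, let the origin repel it, and minimize the total energy}. At a minimum, no charge is too close to the origin. Otherwise we could perturb $F$ in a random direction so as to move that charge away, and by Newton's theorem the expected energy of the other charges would not increase. This gives the following lemma.

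\begin{lemma}[Separating map]\label{lem:sep}
Let $s=10\lceil\log_2M\rceil$ and $2\le r\le s$. There is a map $F:\X\to\R^r$ with $|F(x)|\le1$ for all $x$ and
\[
|\langle F,v_e\rangle|\ \ge\ \frac{M^{-1/2-1/r}}{12\sqrt{6s}}\qquad\text{for every pair }e.
\]
\end{lemma}

The averaging step adapts Lieb's argument that the points in a ground state of a Coulomb gas are separated, as presented in~\cite{rs}. For $r=2$, the lemma is a relative of Ball's complex plank theorem~\cite{ballc}, which Ortega-Moreno~\cite{om} proved by maximizing a product. For $r=1$ we use Ball's real plank theorem directly.

\begin{lemma}[Plank theorem~\cite{ballr}]\label{lem:plank}
Given $m$ linear functionals of norm one on a finite-dimensional real normed space, there is a point of the unit ball at which each of them has absolute value at least $1/m$.
\end{lemma}

{\bf Algorithm Pseudo-Code.} In Algorithm~\ref{alg:3}, $w_1,\dots,w_{r+1}\in\R^r$ are the rows of a matrix whose columns form an orthonormal basis of the orthogonal complement of the all-ones vector in $\R^{r+1}$.

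\begin{algorithm}[h]
\caption{Non-interactive test: identical quantizer model}\label{alg:3}
\begin{algorithmic}[1]
\State Input: hypotheses $p_1,\dots,p_M$, alphabet size $D$, number of users $n$.
\State $r\gets\min\{D-1,\,10\lceil\log_2M\rceil\}$.
\State If $r\ge2$, take $F$ from Lemma~\ref{lem:sep}. If $r=1$, apply Lemma~\ref{lem:plank} to the functionals $\langle\cdot,v_e\rangle$ on $\ell_\infty(\X)$.
\State A user with sample $x$ sends $z\in[r+1]$ with probability $\big(1+w_z^\top F(x)\big)/(r+1)$.
\State $\hat\mu\gets\frac{r+1}{n}\sum_{t=1}^nw_{z_t}$, where $z_1,\dots,z_n$ are the messages.
\State Return an index $i$ that minimizes $|\hat\mu-\langle F,p_i\rangle|$.
\end{algorithmic}
\end{algorithm}

{\bf Algorithm Performance.}

\begin{theorem}\label{thm:3}
Let $0<\alpha\le1/12$. For $D=2$,
\[
\Omega\Big(\frac{M^4}{\alpha^2\log^4M}\Big)\ \le\ \nid(M,2,\alpha)\ \le\ O\Big(\frac{M^4}{\alpha^2}\Big).
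\]
For $D\ge3$,
\[
\Omega\Big(\frac{M^{\frac{D+1}{D-1}}}{\alpha^2\log D}\Big)\ \le\ \nid(M,D,\alpha)\ \le\ O\Big(\min\{D,\log M\}^2\,\frac{M^{\frac{D+1}{D-1}}\log M}{\alpha^2}\Big).
\]
Algorithm~\ref{alg:3} attains the upper bounds.
\end{theorem}

{\bf Proof Outline.} The upper bounds follow from Lemmas~\ref{lem:sep} and~\ref{lem:plank} by Chebyshev's inequality. The lower bounds use two different instances. In the first, every quantizer maps most hypotheses into a ball of radius about $\alpha/\sqrt M$ in dimension $D-1$, so two of them land close together. In the second, the hypotheses are random points in dimension $O(\log M)$, and every projection to a line has a birthday collision at scale about $\alpha/M^2$. See Appendix~\ref{app:3}.\hfill$\square$

\begin{remark}
The formula $\frac{D+1}{D-1}$ would give the exponent $3$ at $D=2$. The second instance shows that the true exponent is $4$, so one bit is an exceptional case.
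\end{remark}

\begin{remark}
For fixed $D\ge3$, the two bounds in Theorem~\ref{thm:3} differ by one factor of $\log M$, and for all $D\le M$ they differ by a power of $\log M$. We have not removed these factors, nor the factor $\log L$ in Theorem~\ref{thm:2}. All our results concern the number of users; we make no claim about the time needed to design the quantizers.
\end{remark}

\appendix

\section{Analysis of the General Constraint Model (Proof of Theorem~\ref{thm:1})}\label{app:1}

\subsection{Core Set Construction}

We first prove Lemma~\ref{lem:core}. Restrict all matrices to the subspace spanned by the ranges of the members of $\mathcal A$. If this subspace is $\{0\}$, there is nothing to prove. The range of a sum of positive semidefinite matrices is the sum of their ranges, so some sum of $3M$ members is nonsingular. Hence the supremum $\Delta$ of the determinant over such sums is positive and finite. Choose $\Sigma=\sum_{a=1}^{3M}A_a$ with $\det\Sigma\ge\frac34\Delta$.

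Since $\sum_a\tr(\Sigma^{-1}A_a)\le M$, some index $a$ has $\tr(\Sigma^{-1}A_a)\le1/3$. Put $\Sigma'=\Sigma-A_a$. For $B\succeq0$ we have $\det(I+B)\ge1+\tr B$, and also $\det(I-B)\ge1-\tr B$ if $\tr B\le1$. It follows that $\det\Sigma'\ge\frac23\det\Sigma\ge\Delta/2$. For every $A\in\mathcal A$, the matrix $\Sigma'+A$ is again a sum of $3M$ members, so
\[
\Delta\ \ge\ \det(\Sigma'+A)\ \ge\ \det\Sigma'\,\big(1+\tr(\Sigma'^{-1}A)\big)\ \ge\ \frac\Delta2\big(1+\tr(\Sigma^{-1}A)\big).
\]
The last step uses $\Sigma'\preceq\Sigma$. Thus $\tr(\Sigma^{-1/2}A\Sigma^{-1/2})\le1$, which implies $A\preceq\Sigma$.\hfill$\square$

\subsection{Error Analysis}

Let $N=\lceil\log(M/\beta)/\gamma\rceil$. By~\eqref{eq:ml} and~\eqref{eq:dom}, the error probability under $p_i$ is at most
\[
\sum_{j\ne i}\exp\Big(-N\sum_{a=1}^{3M}h^2(V_ap_i,V_ap_j)\Big)\le Me^{-N\gamma}\le\beta.
\]
This proves Theorem~\ref{thm:1}.\hfill$\square$

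\section{Analysis of the Distinct Quantizer Model (Proof of Theorem~\ref{thm:2})}\label{app:2}

\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
After exchanging $p$ and $q$ if necessary, the points with $p(x)>q(x)$ contribute at least $\rho^2$ to $\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. For these points let $t(x)=1-\sqrt{q(x)/p(x)}\in(0,1]$, so that $x$ contributes $t(x)^2p(x)$. The points with $t(x)\le2^{-L}$ contribute at most $4^{-L}\le\rho^2/4$. Therefore the sets $B_k=\{x:2^{-k}<t(x)\le2^{1-k}\}$, $k\in[L]$, satisfy
\[
\sum_{k=1}^L4^{-k}p(B_k)\ge\frac{3\rho^2}{16}.
\]
Since $q(B_k)\le(1-2^{-k})^2p(B_k)$, we have $(\sqrt{p(B_k)}-\sqrt{q(B_k)})^2\ge4^{-k}p(B_k)$. Let $Q$ assign separate symbols to the $D_0-1$ sets with the largest values of $4^{-k}p(B_k)$, and the remaining symbol to all other points. Then
\[
h^2(Qp,Qq)\ge\frac12\cdot\frac{D_0-1}{L}\cdot\frac{3\rho^2}{16}\ge\frac{D_0\rho^2}{32L}.\qedhere
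\]
\end{proof}

We now analyze Algorithm~\ref{alg:2}. Fix $i\ne j$, put $\gamma_0=D_0\rho^2/(32L)$, and let $Q$ be the map that Lemma~\ref{lem:pair} gives for $p_i,p_j$. For a partition $\Pi$ of $\X$, let
\[
H_{ij}(\Pi)=1-\sum_{S\in\Pi}\sqrt{p_i(S)p_j(S)}
\]
be the squared Hellinger distance between the two laws of the reported cell. If $\Pi'$ is obtained by splitting each $S\in\Pi$ with a map $Q_S$, then
\begin{equation}\label{eq:chain}
H_{ij}(\Pi')-H_{ij}(\Pi)=\sum_{S\in\Pi}\sqrt{p_i(S)p_j(S)}\ h^2(Q_Sp_i^S,Q_Sp_j^S).
\end{equation}
Let $\Pi\vee Q$ be the partition obtained by splitting every cell with $Q$. We have
\begin{align*}
\E[H_{ij}(\Pi_k)\mid\Pi_{k-1}]-H_{ij}(\Pi_{k-1})
&\stackrel{(a)}{\ge}\frac1{3M}\sum_{S\in\Pi_{k-1}}\sqrt{p_i(S)p_j(S)}\ h^2(Qp_i^S,Qp_j^S)\\
&\stackrel{(b)}{=}\frac{H_{ij}(\Pi_{k-1}\vee Q)-H_{ij}(\Pi_{k-1})}{3M}\\
&\stackrel{(c)}{\ge}\frac{\gamma_0-H_{ij}(\Pi_{k-1})}{3M}.
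\end{align*}
Step $(a)$ combines~\eqref{eq:chain} with~\eqref{eq:dom} in each cell. Step $(b)$ is~\eqref{eq:chain} again. Step $(c)$ holds by data processing, because $\Pi_{k-1}\vee Q$ refines the partition defined by $Q$. Since $H_{ij}(\Pi_0)=0$, induction gives
\[
\E H_{ij}(\Pi_b)\ \ge\ \gamma_0\Big(1-\Big(1-\frac1{3M}\Big)^b\Big)\ \ge\ \frac{\gamma_0}2\min\Big\{1,\frac b{3M}\Big\}\ =:\ \gamma_1.
\]

The partitions $\Pi_b^{(1)},\dots,\Pi_b^{(n)}$ of the users are independent. For $n=\lceil\log(3M^2)/\gamma_1\rceil$ we thus get
\[
\E\sum_{i\ne j}\prod_{t=1}^n\big(1-H_{ij}(\Pi_b^{(t)})\big)\le M^2e^{-n\gamma_1}\le\frac13.
\]
Fix an outcome for which the sum is at most $1/3$. By~\eqref{eq:ml}, the resulting protocol succeeds.

If $D\le L$, then $b=1$ and $\gamma_1=D\rho^2/(192LM)$. If $D>L$, then $\gamma_0=\rho^2/32$ and $b\ge\log D/(2\log L)$. Substituting these values gives the two upper bounds.

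\subsection{Lower Bound}

The instance combines the hidden biased coordinate of~\cite{shamir,braverman} with the multiscale likelihood ratios of~\cite{pjl,bhatt}. Fix an integer $\ell\ge1$ and $0<\theta\le2^{1-\ell}$. Let $\X=\{0,\dots,\ell-1\}\times\{-1,1\}^M$ and $c=1/\sum_{k<\ell}4^{-k}$, and define
\begin{equation}\label{eq:inst}
p_0(k,\sigma)=c\,4^{-k}2^{-M},\qquad p_i(k,\sigma)=p_0(k,\sigma)\,(1+\theta2^k\sigma_i),\quad i\in[M].
\end{equation}
The distribution $p_0$ serves only as a reference. Using $(\sqrt{1+\delta}-\sqrt{1-\delta})^2\ge\delta^2$, we find that for $i\ne j$,
\begin{equation}\label{eq:instdist}
h^2(p_i,p_j)\ge c\ell\theta^2/4,\qquad\chi^2(p_i\|p_0)=c\ell\theta^2.
\end{equation}

\begin{lemma}\label{lem:info}
For the distributions~\eqref{eq:inst} and every $D$-ary quantizer $W$,
\[
\sum_{i=1}^M\chi^2(Wp_i\|Wp_0)\le2c\theta^2\min\{\ell\log D,\ 36D\}.
\]
\end{lemma}

\begin{proof}
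We start with a standard sub-Gaussian inequality, used for quantizers in~\cite{barnes}. Let $\sigma$ be uniform on $\{-1,1\}^M$, and let $w(\sigma)\in[0,1]$ have mean $u>0$. Put $y=\E[w(\sigma)\sigma]/u$. Jensen's inequality gives
\[
e^{|y|^2}\le\E\big[w(\sigma)e^{y^\top\sigma}\big]/u\le e^{|y|^2/2}/u,
\]
and hence $|\E[w(\sigma)\sigma]|\le u\sqrt{2\log(1/u)}$.

Now define
\[
u_{zk}=\E_\sigma W(z|k,\sigma),\qquad y_{zk}=\E_\sigma[W(z|k,\sigma)\sigma],\qquad b_z=\sum_k4^{-k}u_{zk}.
\]
We discard the outputs with $b_z=0$, and read $u\sqrt{\log(1/u)}$ as $0$ at $u=0$. Then $Wp_0(z)=cb_z$, and $Wp_i(z)-Wp_0(z)$ is the $i$th coordinate of $c\theta\sum_k2^{-k}y_{zk}$. Consequently,
\[
\sum_i\chi^2(Wp_i\|Wp_0)=c\theta^2\sum_z\frac{|\sum_k2^{-k}y_{zk}|^2}{b_z}\le2c\theta^2\sum_zJ_z,
\qquad
J_z=\frac{\big(\sum_k2^{-k}u_{zk}\sqrt{\log(1/u_{zk})}\big)^2}{b_z}.
\]

We bound $J_z$ in two ways. By Cauchy--Schwarz, $J_z\le\sum_ku_{zk}\log(1/u_{zk})$. For each $k$, the numbers $u_{zk}$ form a distribution on at most $D$ symbols, so $\sum_zJ_z\le\ell\log D$.

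Next, $u\sqrt{\log(1/u)}\le u^{3/4}$ on $[0,1]$, and $u_{zk}\le\min\{1,t_k^2\}$ with $t_k=2^k\sqrt{b_z}$. Summing two geometric series,
\[
\sqrt{J_z}\le\sum_k\min\{t_k^{-1},t_k^{1/2}\}\le2+\frac1{1-2^{-1/2}}<6.
\]
Hence $\sum_zJ_z\le36D$.
\end{proof}

Choose $\ell=L-2\ge L/3$ and $\theta=2\rho/\sqrt{c\ell}$. Since $c\ell\ge1$ and $2^\ell\le1/\rho$, we have $\theta\le2^{1-\ell}$, as required. By~\eqref{eq:instdist}, the hypotheses are $\rho$-separated.

Consider a successful protocol. Let the index $Y$ of the true hypothesis be uniform on $[M]$, and let $Z$ be the vector of messages. Write $\mathrm{kl}$ for the binary relative entropy. Fano's inequality gives $I(Y;Z)\ge\mathrm{kl}(2/3,1/M)$, which is $\Omega(\log M)$ for all $M\ge2$. On the other hand, the messages are independent under each $p_i$, and relative entropy is at most $\chi^2$. Therefore
\[
I(Y;Z)\le\frac1M\sum_{i=1}^M\sum_{t=1}^n\chi^2(W_tp_i\|W_tp_0)
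\le n\rho^2\min\Big\{4,\ \frac{8\log D}{M},\ \frac{864D}{LM}\Big\}.
\]
The first term in the minimum comes from~\eqref{eq:instdist} and data processing, and the other two from Lemma~\ref{lem:info}. We conclude that
\[
n=\Omega\Big(\frac{\log M}{\rho^2}\Big(1+\frac{M}{\log D}+\frac{LM}{D}\Big)\Big)
\]
for every $D\ge2$. This proves both lower bounds in Theorem~\ref{thm:2}.\hfill$\square$

\section{Analysis of the Identical Quantizer Model (Proof of Theorem~\ref{thm:3})}\label{app:3}

\subsection{Construction of the Separating Map}

We prove Lemma~\ref{lem:sep}. Let $\nu(x)=\frac1m\sum_e|v_e(x)|$, which is a probability distribution. We set $F=0$ outside its support, and from now on assume that $\nu$ has full support. For $f:\X\to\R^r$, let $\|f\|_s=(\sum_x\nu(x)|f(x)|^s)^{1/s}$. Define the decreasing function
\[
G(t)=-\log t\quad\text{if }r=2,\qquad G(t)=\frac{t^{2-r}}{r-2}\quad\text{if }r\ge3,
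\]
with $G(0)=+\infty$.

We need two known facts. Newton's theorem~\cite{liebloss} states that if $w$ is uniform on the sphere of radius $R$ in $\R^r$, then
\begin{equation}\label{eq:newton}
\E\,G(|y+w|)=G(\max\{|y|,R\})\qquad\text{for all }y\in\R^r.
\end{equation}
The smoothness inequality for $L_s$, $s\ge2$~\cite{bcl}, states that
\begin{equation}\label{eq:smooth}
\tfrac12\big(\|f+g\|_s^2+\|f-g\|_s^2\big)\le\|f\|_s^2+(s-1)\|g\|_s^2.
\end{equation}
It extends from real-valued to $\R^r$-valued functions, because taking the inner product with an independent standard Gaussian vector multiplies all $L_s$ norms by the same constant.

Set $\tau=(6Ms)^{-1/2}$ and $\lambda=m\tau^{2-r}$, and consider the energy
\[
\Phi(f)=\sum_eG\big(|\langle f,v_e\rangle|\big)+\lambda\|f\|_s^2.
\]
It is lower semicontinuous, and finite outside a finite union of proper subspaces. It tends to infinity with $\|f\|_s$, since $|\langle f,v_e\rangle|\le m\|f\|_s$. Hence it has a minimizer $f$. Write $y_e=\langle f,v_e\rangle$; all these vectors are nonzero.

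{\bf Step 1: The minimizer satisfies $\|f\|_s^2\le2$.}
If $r=2$, the derivative of $t\mapsto\Phi(tf)$ vanishes at $t=1$. This gives $2\lambda\|f\|_s^2=m$, so $\|f\|_s^2=1/2$.

If $r\ge3$, we compare $f$ with a random function built from a core set. For $u:\X\to\{-1,1\}$, let $a_u=(\langle u,p_i\rangle)_{i\in[M]}$. Apply Lemma~\ref{lem:core} to the matrices $a_ua_u^\top$. Each $v_e$ is a linear combination of the $p_i$, so we obtain sign functions $u_1,\dots,u_{3M}$ with
\[
\sum_{k=1}^{3M}\langle u_k,v_e\rangle^2\ \ge\ \max_u\langle u,v_e\rangle^2=1\qquad\text{for every }e.
\]
Let $g,g_1,\dots,g_{3M}$ be independent standard Gaussian vectors in $\R^r$, and put $f_0(x)=\tau\sum_ku_k(x)g_k$.

Each $f_0(x)$ has the law of $\sqrt{3M}\,\tau g$. Since $s$ is even and $r\le s$, we have $\E|g|^s=r(r+2)\cdots(r+s-2)\le(2s)^{s/2}$. By Jensen's inequality, $\E\|f_0\|_s^2\le6Ms\tau^2=1$.

Each $\langle f_0,v_e\rangle$ has the law of $\tau_eg$ for some $\tau_e\ge\tau$. Also $\E|g|^{2-r}=2^{1-r/2}/\Gamma(r/2)\le1$. Hence $\E\,G(|\langle f_0,v_e\rangle|)\le\tau^{2-r}$. As $G\ge0$ for $r\ge3$, we conclude that
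\[
\lambda\|f\|_s^2\le\Phi(f)\le\E\,\Phi(f_0)\le m\tau^{2-r}+\lambda=2\lambda.
\]

{\bf Step 2: Every $y_e$ is far from the origin.}
Fix $e$, let $t=|y_e|$, and choose $u:\X\to\{-1,1\}$ with $\langle u,v_e\rangle=1$. Let $w$ be uniform on the sphere of radius $2t$, and put $f_w(x)=f(x)+u(x)w$. For every pair $e'$,
\[
\langle f_w,v_{e'}\rangle=y_{e'}+\langle u,v_{e'}\rangle\,w.
\]
The second term is either zero or uniform on a sphere. By~\eqref{eq:newton}, the expected energy of $e'$ is therefore at most $G(|y_{e'}|)$, and for $e'=e$ it equals $G(2t)$. By~\eqref{eq:smooth} and the symmetry of $w$, we also have $\E\|f_w\|_s^2\le\|f\|_s^2+4st^2$. Since $f$ is a minimizer,
\[
0\le\E\,\Phi(f_w)-\Phi(f)\le G(2t)-G(t)+4\lambda st^2.
\]
For every $r\ge2$ we have $G(t)-G(2t)\ge t^{2-r}/(2r)$. Using $m\le M^2/2$, we obtain
\[
t^r\ \ge\ \frac1{8rs\lambda}=\frac{\tau^r}{8rsm\tau^2}\ \ge\ \frac{\tau^r}{rM}.
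\]
As $r^{1/r}\le2$, this gives $|y_e|\ge\frac\tau2M^{-1/r}$.

{\bf Step 3: Truncation.}
Let $F(x)=f(x)/3$ if $|f(x)|\le3$, and $F(x)=0$ otherwise. Then $|F(x)|\le1$. By $|v_e(x)|\le m\nu(x)$ and Step~1,
\[
|y_e-3\langle F,v_e\rangle|\le m\sum_{x:|f(x)|>3}\nu(x)|f(x)|\le m\,3^{1-s}\|f\|_s^s\le3m\,2^{-s}.
\]
Our choice of $s$ gives $s\ge10$ and $2^s\ge2^{0.7s}M^3\ge6\sqrt{6s}\,M^3$. Hence
\[
3m\,2^{-s}\le\frac1{4M\sqrt{6s}}=\frac\tau4M^{-1/2}\le\frac\tau4M^{-1/r}.
\]
Together with Step~2, this yields $|\langle F,v_e\rangle|\ge\frac\tau{12}M^{-1/r}$, which is the bound in Lemma~\ref{lem:sep}.\hfill$\square$

\subsection{Upper Bound}

The vectors in Algorithm~\ref{alg:3} satisfy $|w_z|\le1$, $\sum_zw_z=0$ and $\sum_zw_zw_z^\top=I$. The probabilities $(1+w_z^\top F(x))/(r+1)$ are thus nonnegative and sum to one. Moreover, given the sample $x$, the vector $(r+1)w_z$ has mean $F(x)$. Under $p_i$ we get
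\[
\E\,|\hat\mu-\langle F,p_i\rangle|^2\le(r+1)^2/n.
\]
Let $\zeta=\min_e|\langle F,v_e\rangle|$. Since $\|p_i-p_j\|_1\ge2\alpha$, the points $\langle F,p_i\rangle$ are at distance at least $2\alpha\zeta$ from each other. An error requires $|\hat\mu-\langle F,p_i\rangle|\ge\alpha\zeta$, so by Chebyshev's inequality the protocol succeeds once $n\ge3(r+1)^2/(\alpha\zeta)^2$.

For $D=2$, Lemma~\ref{lem:plank} gives $\zeta^{-2}\le m^2\le M^4$. For $D\ge3$, Lemma~\ref{lem:sep} gives $\zeta^{-2}\le864\,sM^{1+2/r}$. Here $M^{2/r}\le2M^{2/(D-1)}$, because either $r=D-1$ or $r=s$. The two upper bounds follow.

\subsection{Lower Bound for General $D$}

This argument applies to every $D\ge2$. Take the instance~\eqref{eq:inst} with $\ell=1$ and $\theta=2\alpha$, so that $c=1$ and $\dtv(p_i,p_j)=\alpha$. Given a $D$-ary quantizer $W$, discard the outputs with $Wp_0(z)=0$ and define
\[
a_i=\Big(\frac{Wp_i(z)-Wp_0(z)}{\sqrt{Wp_0(z)}}\Big)_z.
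\]
These vectors are orthogonal to $\sqrt{Wp_0}$, so we may regard them as points of $\R^{D-1}$. By Lemma~\ref{lem:info}, $\sum_i|a_i|^2\le2\theta^2\log D$. Hence more than $M/2$ of them, and in particular at least two, lie in the ball of radius $R=2\theta\sqrt{(\log D)/M}$ about the origin.

Let $t\le2R$ be the smallest distance between two of these points. The open balls of radius $t/2$ around them are disjoint and lie in a ball of radius $2R$. Comparing volumes gives
\[
t\le4R(2/M)^{1/(D-1)}\le8RM^{-1/(D-1)}.
\]
Since $\theta\le1/2$, we have $(\sqrt{Wp_i(z)}+\sqrt{Wp_j(z)})^2\ge Wp_0(z)$. The closest pair therefore satisfies
\[
h^2(Wp_i,Wp_j)\le\frac{t^2}2\le512\,\alpha^2M^{-\frac{D+1}{D-1}}\log D.
\]
The lower bound now follows from~\eqref{eq:two}.

\subsection{Lower Bound for $D=2$}

Let $d=\lceil36\log M\rceil$ and $B=\lfloor m/(2d\log(3m))\rfloor$. If $B=0$, then $M$ is below an absolute constant and the previous bound suffices. Assume $B\ge1$, so that $B=\Omega(M^2/\log^2M)$.

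\begin{lemma}\label{lem:points}
There are points $\xi_1,\dots,\xi_M\in[-1,1]^d$ with the following two properties.\\
(i) $\|\xi_i-\xi_j\|_1\ge d/3$ for all $i\ne j$.\\
(ii) For every $y\in\R^d$, some $i\ne j$ satisfy $|y^\top(\xi_i-\xi_j)|\le4\|y\|_1/B$.
\end{lemma}

\begin{proof}
Draw the points independently and uniformly. The absolute difference of two coordinates lies in $[0,2]$ and has mean $2/3$. By Hoeffding's inequality, (i) fails with probability at most $me^{-d/18}<1/2$.

For (ii), fix $y$ with $\|y\|_1=1$ and divide $[-1,1]$ into $B$ equal intervals. The values $y^\top\xi_i$ are independent and identically distributed. By Maclaurin's inequality, the probability that they fall in $M$ different intervals is largest when the intervals are equally likely. It is therefore at most
\[
\prod_{j=0}^{M-1}\max\{0,1-j/B\}\le e^{-m/B}\le(3m)^{-2d}.
\]
The unit sphere of $\ell_1^d$ has a $\frac1B$-net of size at most $(3B)^d\le(3m)^d$. So with probability greater than $1/2$, every $y$ in the net has a pair with $|y^\top(\xi_i-\xi_j)|\le2/B$. Moving from the net to an arbitrary point of the sphere adds at most $2/B$. Thus (i) and (ii) hold together with positive probability.
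\end{proof}

Let $\theta=6\alpha\le1/2$. On $\X=[d]\times\{-1,1\}$, define
\[
p_i(k,\sigma)=\frac{1+\theta\sigma\xi_{ik}}{2d}.
\]
By (i), $\dtv(p_i,p_j)=\frac\theta{2d}\|\xi_i-\xi_j\|_1\ge\alpha$.

Consider a binary quantizer $W$, and let $w(x)\in[0,1]$ be the probability of its first symbol. Let $\mu$ be the average of $w$ over $\X$. After exchanging the symbols we may assume $\mu\le1/2$. We may also assume $\mu>0$, since otherwise the message is constant. Put $y_k=(w(k,1)-w(k,-1))/(2d)$, so that $\|y\|_1\le\mu$.

Under $p_i$, the first symbol has probability $\mu+\theta y^\top\xi_i$, and each of the two symbols has probability at least $\mu/2$. For the pair given by (ii), it follows that
\[
h^2(Wp_i,Wp_j)\le\frac{\theta^2\big(y^\top(\xi_i-\xi_j)\big)^2}{\mu}\le\frac{16\,\theta^2}{B^2}.
\]
By~\eqref{eq:two}, success requires $n=\Omega(B^2/\alpha^2)=\Omega\big(M^4/(\alpha^2\log^4M)\big)$. Theorem~\ref{thm:3} is proved.\hfill$\square$

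\begin{thebibliography}{99}

\bibitem{pjl} A.~Pensia, V.~Jog, and P.-L.~Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' \emph{IEEE Transactions on Information Theory}, 2024.

\bibitem{tsitsiklis} J.~N.~Tsitsiklis, ``Decentralized detection by a large number of sensors,'' \emph{Mathematics of Control, Signals and Systems}, 1988.

\bibitem{kpj} H.~Kazemi, A.~Pensia, and V.~Jog, ``The sample complexity of distributed simple binary hypothesis testing under information constraints,'' in \emph{COLT}, 2025.

\bibitem{bhatt} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy, ``Information-distilling quantizers,'' \emph{IEEE Transactions on Information Theory}, 2021.

\bibitem{braverman} M.~Braverman, A.~Garg, T.~Ma, H.~L.~Nguyen, and D.~P.~Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.

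\bibitem{gopi} S.~Gopi, G.~Kamath, J.~Kulkarni, A.~Nikolov, Z.~S.~Wu, and H.~Zhang, ``Locally private hypothesis selection,'' in \emph{COLT}, 2020.

\bibitem{kprw} G.~Kamath, A.~F.~Pour, M.~Regehr, and D.~P.~Woodruff, ``Query-efficient locally private hypothesis selection via the Scheff\'e graph,'' in \emph{NeurIPS}, 2025.

\bibitem{mary} ``Structure and complexity of optimal locally private channels for $M$-ary hypothesis testing,'' arXiv:2612.28090, 2026.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canadian Journal of Mathematics}, 1960.

\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{madan} V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie, ``Combinatorial algorithms for optimal design,'' in \emph{COLT}, 2019.

\bibitem{bmv} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian, ``Tight bounds for volumetric spanners and applications,'' in \emph{NeurIPS}, 2023.

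\bibitem{ullman} J.~Ullman, ``Tight lower bounds for locally differentially private selection,'' arXiv:1802.02638, 2018.

\bibitem{rs} N.~Rougerie and S.~Serfaty, ``Higher-dimensional Coulomb gases and renormalized energy functionals,'' \emph{Communications on Pure and Applied Mathematics}, 2016.

\bibitem{ballc} K.~Ball, ``The complex plank problem,'' \emph{Bulletin of the London Mathematical Society}, 2001.

\bibitem{om} O.~Ortega-Moreno, ``The complex plank problem, revisited,'' \emph{Discrete \& Computational Geometry}, 2024.

\bibitem{ballr} K.~Ball, ``The plank problem for symmetric bodies,'' \emph{Inventiones Mathematicae}, 1991.

\bibitem{shamir} O.~Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{NeurIPS}, 2014.

\bibitem{barnes} L.~P.~Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{Journal of Machine Learning Research}, 2020.

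\bibitem{liebloss} E.~H.~Lieb and M.~Loss, \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.

\bibitem{bcl} K.~Ball, E.~A.~Carlen, and E.~H.~Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Inventiones Mathematicae}, 1994.

\end{thebibliography}

\end{document}
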